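\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dive}{div}

\title{Growth Conditions for an Integrated MSP-MDP Problem with Random Prices: Order $2$ under Convexity and $2^T$ without It}
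\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bounds of Yang, Chen and Xu for optimal policies of an integrated multistage stochastic programming and Markov decision process (MSP-MDP) problem rest on an assumed growth condition of order $\nu$. They verify it for strongly convex costs, whereas their motivating inventory model is piecewise linear with random prices. We ask whether the randomness of the prices produces the growth condition by itself, and with which order. Suppose that each price contains a transient shock with a bounded density. If the problem is jointly convex in the decisions, we prove that the condition holds with $\nu=2$ for every horizon $T$, in every dimension, and without smoothness or strong convexity. The initial decision may be fixed, or free for almost every initial price. The order is optimal, and the base of the geometric dependence of the constant on $T$ is optimal up to a universal factor. Without joint convexity, the optimal order is $\nu=2^T$, even if every Bellman subproblem is convex and the endogenous noise is smooth. Consequently, optimal policies are H\"older stable under arbitrary perturbations of the exogenous and endogenous distributions, with the sharp exponents $1/2$ and $2^{-T}$. The main tool is a convex Lipschitz function, constructed backward in time, whose midpoint defect dominates the mean squared distance between optimal continuations of two decision histories.
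\end{abstract}

\textbf{Key words.} Multistage stochastic optimization, Markov decision process, growth condition, random prices, optimal policy, stability analysis.

\section{Introduction}

A multistage stochastic program is usually solved under an approximation of its probability distribution. The resulting error in the optimal value can be bounded through the filtration distance of Heitsch et al.~\cite{HRS} or the nested distance of Pflug and Pichler~\cite{PP}. To bound the error in the decisions, one must also know that a policy of nearly optimal cost lies near an optimal policy.

Yang et al.~\cite{YCX} study this issue in an integrated MSP-MDP model with a history-dependent exogenous process $\xi$ and stagewise independent endogenous noise $\zeta$. Their quantitative results on optimal policies \cite[Theorems 4.1(ii), 5.3 and 5.5]{YCX} assume that
\begin{equation}\label{eq:growth}
\Gamma(\bx)\ \ge\ \beta\,\big(\E[d(\bx,\X^*)]\big)^{\nu}
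\qquad\text{for every feasible policy }\bx .
\end{equation}
Here $\Gamma(\bx)$ is the expected cost of $\bx$ minus the optimal value, and $\X^*$ is the set of optimal policies. They derive \eqref{eq:growth} with $\nu=2$ from strong convexity of the stage costs \cite[Proposition A.2]{YCX}. This does not cover their inventory model \cite[Example 2.3]{YCX}, whose costs are piecewise linear. In that model, however, every order is charged at a random price, and the distance in \eqref{eq:growth} is averaged over scenarios before it is raised to a power. It is therefore natural to ask whether random prices alone force \eqref{eq:growth}, and how $\nu$ then depends on the horizon.

Randomness is known to create growth when a single decision is examined. R\"omisch and Schultz~\cite{RS} and Schultz~\cite{Sch} obtain strong convexity of two-stage expected recourse functions from a right-hand side whose density is bounded below. For a random linear cost, the optimal decision is the gradient of a concave function of the price, so the question belongs to the stability theory of optimal transport. Li and Nochetto~\cite{LN} bound the distance to an optimal transport map by the suboptimality gap when the map is Lipschitz. Estimates for gradients of nonsmooth convex functions are developed in \cite{CCM,DM,CDM}. Ford~\cite{Ford} and Ruan~\cite{Ruan} prove bounds in terms of the gap without regularity of the map; see also \cite{WW}. We do not claim the exponent for $T=1$ as new. Random linear terms also serve to stabilize online learning \cite{SN}, and margin conditions related to \eqref{eq:growth} yield fast regret rates in reinforcement learning \cite{HKU}.

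The difficulty for $T>1$ is that an early error changes the problems solved at all later stages. A change of size $\delta$ in the state can move the next optimal decision by $\sqrt\delta$, even on average over the price. One-stage estimates thus lose a square root at every stage. We are not aware of earlier work that determines whether this loss is real. Our contributions are the following.

\begin{itemize}
\item \textbf{Convex problems.} Under joint convexity, transient price shocks imply \eqref{eq:growth} with $\nu=2$ for every $T$ (Theorems~\ref{thm:convex} and~\ref{thm:initial}). No regularity is imposed on the conditional distributions of the remaining exogenous variables or on the endogenous distributions. The order and the geometric form of the constant are sharp (Example~\ref{ex:sharp}).

\item \textbf{Lipschitz problems.} Without joint convexity, \eqref{eq:growth} holds with $\nu=2^T$ (Theorem~\ref{thm:lip}). For each $T$ and each choice of additive endogenous noise, there is a scalar problem with convex Bellman subproblems for which every smaller order fails (Theorem~\ref{thm:lower}).

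\item \textbf{Stability.} We obtain error bounds for optimal policies with the sharp exponents $1/2$ and $2^{-T}$ and with no growth hypothesis (Theorem~\ref{thm:stab}). The perturbed distributions need not have densities, so scenario trees are covered.
\end{itemize}

Section 2 describes the model. Sections 3 and 4 treat the convex and the general Lipschitz case. Section 5 contains the stability bound and examples, and Section 6 lists open questions.

We write $\|\cdot\|$ for the Euclidean norm, also for concatenated vectors, and $d_K$ for the Kantorovich metric. A subscript $[t]$ denotes a history up to stage $t$. The \emph{midpoint defect} of a function $W$ is
\[
J_W(y,y'):=W(y)+W(y')-2W\big(\tfrac{y+y'}2\big).
\]

\section{The integrated model with price shocks}

\subsection{Setup}

We split the exogenous variable as $\xi_t=(\theta_t,\eps_t)$, where $\eps_t\in\R^{n_t}$ is a shock to the price of the decision $x_t\in\R^{n_t}$. The problem is
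\begin{subequations}\label{eq:model}
\begin{align}
\vt:=\min_{\bx}\quad&\E\Big[\sum_{t=0}^T\big(C_t(s_t,x_t,\theta_{[t]},\zeta_t)+\ip{\eps_t}{x_t}\big)\Big]\\
\text{s.t.}\quad&x_0\in\X_0,\qquad x_t\in\X_t(s_t,x_{t-1},\theta_{[t]}),\quad t=1,\dots,T,\\
&s_{t+1}=S^M_t(s_t,x_t,\theta_t,\zeta_t),\quad t=0,\dots,T-1 .
\end{align}
\end{subequations}
The data $s_0,\theta_0,\eps_0$ are deterministic. The variables $\theta_t,\eps_t,\zeta_t$ take values in compact Euclidean sets $\Theta_t,E_t,Z_t$. The process $\xi$ has law $Q$ with conditional distributions $Q_t(\cdot\mid\xi_{[t-1]})$. The process $\zeta$ is independent of $\xi$ and has law $P=P_0\otimes\dots\otimes P_T$.

Call a filtration $(\F_t)$ \emph{admissible} if $(\xi_{[t]},\zeta_{[t-1]})$ is $\F_t$-measurable and the conditional law of $(\zeta_t,\xi_{t+1})$ given $\F_t$ is $P_t\otimes Q_{t+1}(\cdot\mid\xi_{[t]})$, with $\xi_{T+1}$ omitted. A \emph{policy} is a feasible process $\bx=(x_0,\dots,x_T)$ adapted to an admissible filtration. This includes the policies of \cite{YCX} and their randomizations.

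\begin{assumption}[Lipschitz continuity]\label{as:lip}
There are compact state sets $S_t$ and compact decision sets $\X^0_t$, with $s_0\in S_0$ and $\X_0^0=\X_0\neq\emptyset$, such that:
(a) for $t\ge1$, the mapping $\X_t$ sends $S_t\times\X^0_{t-1}\times\Theta_{[t]}$ to nonempty compact subsets of $\X_t^0$ and is Lipschitz in the Hausdorff distance;
(b) $C_t$ and $S^M_t$ are Lipschitz in all arguments;
(c) feasible decisions lead from $S_t$ into $S_{t+1}$.
\end{assumption}

In \cite{YCX}, property (a) is deduced from a uniform Slater condition for Lipschitz constraint functions that are convex in $x_t$.

\begin{assumption}[Transient price shocks]\label{as:shock}
For $t=1,\dots,T$,
\[
Q_t(d\theta_t,d\eps_t\mid\xi_{[t-1]})=Q^\theta_t(d\theta_t\mid\theta_{[t-1]})\,\rho_t(\eps_t\mid\theta_{[t]})\,d\eps_t ,
\]
where $Q_t^\theta$ is a Borel kernel and $\rho_t$ is a uniformly bounded Borel conditional density.
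\end{assumption}

Thus $\eps_t$ is observed before $x_t$ is chosen, but it carries no information about the future beyond that in $\theta_{[t]}$. This is the conditional independence assumption of Rust~\cite{Rust}, applied to continuous decisions. Persistent price components belong to $\theta$, which may depend on its history arbitrarily.

After enlarging $E_t$ if necessary, we fix Lipschitz functions $\chi_t\ge0$ on $\R^{n_t}$, supported in $E_t$, such that $\rho_t(\cdot\mid\theta_{[t]})\le\chi_t$ for all $\theta_{[t]}$. Put
\[
m:=\max_{1\le t\le T}\int\chi_t,\qquad \kappa:=\max_{1\le t\le T}\int\|\nabla\chi_t\| .
\]
For scalar shocks that are uniform on $[-\sigma,\sigma]$, a trapezoid gives $m=2$ and $\kappa=1/\sigma$. Let $R>0$ bound the norm of all feasible vectors $(x_0,\dots,x_T)$.

Write $\omega_t:=(\theta_{[t]},\zeta_{[t-1]})$. For given $\omega_t$, the state $s_t$ is a function of the earlier decisions $z=x_{[t-1]}$. After this substitution, we denote the feasible set by $\X_t(z;\omega_t)$ and the cost $C_t$ by $c_t(x_{[t]};\omega_t,\zeta_t)$. Let $D_t(\omega_t)$ be the compact set of feasible histories $x_{[t]}$.

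\begin{assumption}[Joint convexity]\label{as:convex}
For all $t$, $\omega_t$ and $\zeta_t$, the set $D_t(\omega_t)$ is convex and $c_t(\cdot\,;\omega_t,\zeta_t)$ is convex on it.
\end{assumption}

This follows from the convexity and monotonicity conditions \cite[Assumptions 3.4 and 3.5]{YCX}, together with convex data at stage $0$. Indeed, each component of $s_t$ is then convex in $x_{[t-1]}$ by induction, and the costs and constraint functions are convex and nondecreasing in $s_t$. If $S_t^M$ is affine in $(s_t,x_t)$, monotonicity is unnecessary.

\begin{example}[Inventory control]
Take the inventory model of \cite[Example 2.3]{YCX} with price $\theta_t+\eps_t$, where $\theta_t$ is bounded away from zero and $\eps_t$ satisfies Assumption~\ref{as:shock}. The cost and the dynamics are
\[
C_t=h_t[s_t]^++l_t[-s_t]^++\theta_tx_t,\qquad s_{t+1}=s_t+(1-\eta_t)x_t-(1-\delta_t)d_t,
\]
with $h_t,l_t\ge0$, loss rates $\eta_t,\delta_t\in[0,1]$ and bounded demand $d_t\ge0$. We evaluate the budget $B_t$ at the persistent price, so that $0\le x_t\le\min\{B_t/\theta_t,\bar s-s_t\}$ for a capacity $\bar s\ge s_0$. The state never exceeds $\bar s$, the feasible interval is Lipschitz, and the dynamics are affine in $(s_t,x_t)$. Hence all three assumptions hold, although no stage cost is strictly convex.
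\end{example}

\subsection{Dynamic reformulation}

Set $v_{T+1}:=0$. For $t=T,\dots,0$, $y\in D_t(\omega_t)$, $z\in D_{t-1}(\omega_{t-1})$ and $\eps\in\R^{n_t}$, define
\begin{align}
f_t(y;\omega_t)&:=\E\big[c_t(y;\omega_t,\zeta_t)+v_{t+1}(y,\eps_{t+1};\omega_{t+1})\bigm|\omega_t\big],\label{eq:f}\\
v_t(z,\eps;\omega_t)&:=\min_{x\in\X_t(z;\omega_t)}\big\{f_t(z,x;\omega_t)+\ip{\eps}{x}\big\}.\label{eq:v}
\end{align}
For $t=0$ the argument $z$ is absent. Expectations given $\omega_t$ are integrals against the kernels above, so they are defined for every $\omega_t$. By Assumption~\ref{as:shock}, $f_t$ does not depend on $\eps_t$.

Backward induction with Assumption~\ref{as:lip} shows that $f_t$ is Lipschitz in $y$ and $v_t$ is Lipschitz in $z$, uniformly in $\omega_t$ and $\eps\in E_t$. Fix $L$ such that
\begin{equation}\label{eq:L}
|v_t(z,\eps;\omega_t)-v_t(z',\eps;\omega_t)|\le L\|z-z'\|,\qquad \eps\in E_t,\quad 1\le t\le T .
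\end{equation}
A Borel function on a Borel set with compact sections, continuous on each section, admits a Borel selection of minimizers \cite{BP}. Hence $f_t$ and $v_t$ are Borel, and \eqref{eq:v} has a Borel minimizer $\hat x_t(z,\eps;\omega_t)$. Let $\bx^*$ be the policy generated by these rules.

The function $v_t(z,\cdot\,;\omega_t)$ is concave and $R$-Lipschitz, and every minimizer in \eqref{eq:v} is a supergradient. Therefore
\begin{equation}\label{eq:grad}
\hat x_t(z,\eps;\omega_t)=\nabla_\eps v_t(z,\eps;\omega_t)\quad\text{for Lebesgue-almost every }\eps .
\end{equation}
Under Assumption~\ref{as:convex}, $f_t$ is convex in $y$ and $v_t$ is convex in $z$, because expectation and partial minimization preserve convexity.

For a policy $\bx$, define the regret at stage $t$ by
\[
r_t:=f_t(x_{[t]};\omega_t)+\ip{\eps_t}{x_t}-v_t(x_{[t-1]},\eps_t;\omega_t)\ge0 .
\]
Taking expectations and summing, the value functions telescope. This gives $\vt=v_0(\eps_0)$, the optimality of $\bx^*$, and the performance difference identity (cf.~\cite{KL})
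\begin{equation}\label{eq:gap}
\Gamma(\bx)=\sum_{t=0}^T\E[r_t].
\end{equation}
The same argument applies to an arbitrary exogenous law if $f_t$ is allowed to depend on $\xi_{[t]}$. In particular, the optimal value is always attained and does not depend on the admissible filtration.

\section{Quadratic growth under joint convexity}

\subsection{Policies with a common initial decision}

The initial decision faces no random price. We hold it fixed at first and release it in Section~\ref{sec:initial}.

\begin{theorem}[Quadratic growth]\label{thm:convex}
Let Assumptions \ref{as:lip}--\ref{as:convex} hold. Every policy $\bx$ with $x_0=x_0^*$ satisfies
\begin{equation}\label{eq:main}
\Gamma(\bx)\ge\beta\big(\E\|\bx-\bx^*\|\big)^2,\qquad\text{where}\quad
\frac1\beta=8\pi\kappa R\sum_{j=0}^{T-1}(m+\kappa L)^j .
\end{equation}
In particular, if $\X_0$ is a singleton, then the optimal policy is almost surely unique and \eqref{eq:growth} holds with $\nu=2$.
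\end{theorem}

The proof has two parts. We first bound the entire future effect of a deviation by the midpoint defect of one convex function. We then show that a deviation of small regret has a small effect whenever such a bound is available.

In the next two lemmas, $\chi\ge0$ is a compactly supported Lipschitz function on $\R^n$ with $\int\|\nabla\chi\|\le\kappa$, and $W:\R^n\to\R$ is convex and $\Lambda$-Lipschitz. The first lemma is a weighted form of the classical monotonicity of perimeter for nested convex bodies. For quadratic $W$, it gives a gradient estimate of the type used in \cite{CCM,DM}.

\begin{lemma}[A monotone functional]\label{lem:mono}
For concave Lipschitz functions $u:\R^n\to\R$, put
\[
\En(u):=\int\chi\,W(\nabla u)+\Lambda\int\|\nabla\chi\|\,u .
\]
(i) If $u\le u'$ on $\supp\chi$, then $\En(u)\le\En(u')$.

\noindent(ii) In general, $|\En(u)-\En(u')|\le\kappa\Lambda\sup_{\supp\chi}|u-u'|$.
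\end{lemma}

\begin{proof}
\underline{Part (i)}. Suppose first that $W,u,u'$ are smooth, and let $V:=\nabla W(\nabla u)$. Then $\|V\|\le\Lambda$ and
\[
\dive V=\operatorname{tr}\big(\nabla^2W(\nabla u)\,\nabla^2u\big)\le0,
\]
because the first matrix is positive semidefinite and the second is negative semidefinite. Convexity of $W$ and integration by parts give
\begin{align*}
\int\chi\,[W(\nabla u)-W(\nabla u')]&\le-\int\chi\,\ip{V}{\nabla(u'-u)}\\
&=\int(u'-u)\big(\chi\dive V+\ip{\nabla\chi}{V}\big)\le\Lambda\int\|\nabla\chi\|(u'-u).
\end{align*}
In the general case, mollify the three functions. Add a constant to the mollification of $u'$ to preserve the order on $\supp\chi$; this constant can be taken to vanish with the mollification radius. The functions converge uniformly, and the gradients of the mollified $u,u'$ converge boundedly almost everywhere. The inequality passes to the limit.

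\underline{Part (ii)}. Let $c:=\sup_{\supp\chi}|u-u'|$. By (i), $\En(u)\le\En(u'+c)\le\En(u')+\kappa\Lambda c$. Now exchange $u$ and $u'$.
\end{proof}

For $y\in D_t(\omega_t)$, let $Y_t(y;\omega_t)$ be the trajectory $(x_0,\dots,x_T)$ that starts with $x_{[t]}=y$ and continues with the rules $\hat x_{t+1},\dots,\hat x_T$. It is a function of the future noise $(\zeta_t,\xi_{t+1},\dots,\zeta_{T-1},\xi_T)$. The conditional law of this noise given $\F_t$ depends only on $\omega_t$. We regard $Y_t(y;\omega_t)$ as an element of the corresponding $L^2$ space, with norm $\|\cdot\|_{L^2}$. Neither this space nor the map $Y_t(\cdot\,;\omega_t)$ depends on $\eps_t$.

\begin{proposition}[Convex control of optimal continuations]\label{prop:W}
Let Assumptions \ref{as:lip}--\ref{as:convex} hold, and put $\Lambda_t:=4R(m+\kappa L)^{T-t}$. For $t=0,\dots,T$, there is a bounded Borel function $W_t(y;\omega_t)$, convex and $\Lambda_t$-Lipschitz in $y\in D_t(\omega_t)$, such that
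\begin{equation}\label{eq:W}
\|Y_t(y;\omega_t)-Y_t(y';\omega_t)\|_{L^2}^2\le J_{W_t(\cdot;\omega_t)}(y,y'),\qquad y,y'\in D_t(\omega_t).
\end{equation}
\end{proposition}

\begin{proof}
For $t=T$, take $W_T(y):=2\|y\|^2$, whose midpoint defect is $\|y-y'\|^2$.

Suppose that $W_t$ has been constructed for some $t\ge1$. Fix $\omega_t$ and omit it from the notation. Extend $W_t$ to the whole space by
\begin{equation}\label{eq:ext}
y\longmapsto\min_{y'\in D_t}\{W_t(y')+\Lambda_t\|y-y'\|\}.
\end{equation}
The extension, again denoted by $W_t$, is convex and $\Lambda_t$-Lipschitz.

For $z\in D_{t-1}$, let $u_z:=v_t(z,\cdot)$. Let $\En_z$ be the functional of Lemma~\ref{lem:mono} for $\chi=\chi_t$, $W=W_t(z,\cdot)$ and $\Lambda=\Lambda_t$. Define $U(z):=\En_z(u_z)$. By \eqref{eq:grad},
\begin{equation}\label{eq:U}
U(z)=\int\chi_t(\eps)\,W_t\big(z,\hat x_t(z,\eps)\big)\,d\eps+\Lambda_t\int\|\nabla\chi_t(\eps)\|\,v_t(z,\eps)\,d\eps .
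\end{equation}
This formula shows that $U$ is bounded and jointly Borel in $(z,\omega_t)$. By Lemma~\ref{lem:mono}(ii) and \eqref{eq:L},
\begin{align*}
|U(z)-U(z')|&\le|\En_z(u_z)-\En_{z'}(u_z)|+|\En_{z'}(u_z)-\En_{z'}(u_{z'})|\\
&\le(m+\kappa L)\Lambda_t\|z-z'\|=\Lambda_{t-1}\|z-z'\| .
\end{align*}

Next, let $\bar z:=(z+z')/2$ and $\bar u:=(u_z+u_{z'})/2$. Both $u_{\bar z}$ and $\bar u$ are concave in $\eps$, and convexity of $v_t$ in $z$ gives $u_{\bar z}\le\bar u$. Lemma~\ref{lem:mono}(i) therefore yields $U(\bar z)\le\En_{\bar z}(\bar u)$. Consequently
\begin{align}
J_U(z,z')&\ge\En_z(u_z)+\En_{z'}(u_{z'})-2\En_{\bar z}(\bar u)\nonumber\\
&=\int\chi_t(\eps)\,J_{W_t}\big((z,\hat x_t(z,\eps)),(z',\hat x_t(z',\eps))\big)\,d\eps\nonumber\\
&\ge\int\rho_t(\eps\mid\theta_{[t]})\,\big\|Y_t(z,\hat x_t(z,\eps))-Y_t(z',\hat x_t(z',\eps))\big\|_{L^2}^2\,d\eps .\label{eq:JU}
\end{align}
In the equality, the terms containing $\|\nabla\chi_t\|$ cancel because they are linear in $u$. The last line uses \eqref{eq:W} at stage $t$ and $\rho_t\le\chi_t$. In particular $J_U\ge0$, so the continuous function $U$ is convex.

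Finally, set $W_{t-1}(z;\omega_{t-1}):=\E[U(z;\omega_t)\mid\omega_{t-1}]$. This function is bounded, Borel, convex in $z$ and $\Lambda_{t-1}$-Lipschitz in $z$. By the tower property, the expectation of \eqref{eq:JU} given $\omega_{t-1}$ equals $\|Y_{t-1}(z)-Y_{t-1}(z')\|_{L^2}^2$. This proves \eqref{eq:W} at stage $t-1$.
\end{proof}

The second integral in \eqref{eq:U} is what makes the induction close. Composition with the optimal rule need not preserve convexity, but adding a weighted average of the value function restores it. Since $J_{W_t}(y,y')\le\Lambda_t\|y-y'\|$, the whole optimal continuation is $\frac12$-H\"older in $L^2$, however many stages remain.

To reach $\nu=2$, we use \eqref{eq:W} itself in place of this H\"older bound. The next proof adapts the soft-maximum interpolation used for the Sudakov--Fernique inequality in \cite{Cha}. The additional step is to bound the interpolation derivative by a divergence in the price.

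\begin{lemma}[Effect of a deviation with small regret]\label{lem:dev}
Let $K\subset\R^n$ be nonempty and compact, and let $f:K\to\R$ be continuous. Let $Y$ map $K$ into a Hilbert space, with $\|Y(x)-Y(x')\|^2\le J_W(x,x')$ for all $x,x'\in K$. Put
\[
r(x,\eps):=f(x)+\ip{\eps}{x}-\min_K\big(f+\ip{\eps}{\cdot}\big).
\]
If $(\eps,x,x')$ is a random vector such that $x,x'\in K$ and $\eps$ has a density bounded by $\chi$, then
\[
\E\|Y(x)-Y(x')\|\le\big(2\pi\kappa\Lambda\,\E[r(x,\eps)+r(x',\eps)]\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Choose $w(x)\in\partial W(x)$, so that $\|w(x)\|\le\Lambda$. The subgradient inequalities at $x$ and $x'$, evaluated at the midpoint, give
\begin{equation}\label{eq:monot}
\|Y(x)-Y(x')\|^2\le J_W(x,x')\le\tfrac12\ip{w(x)-w(x')}{x-x'} .
\end{equation}
In particular, $Y$ is continuous.

Let $K'\subset K$ be finite. Let $(G_x)_{x\in K'}$ be a centered Gaussian vector with covariances $\ip{Y(x)}{Y(x')}$. For $\lambda>0$, $\tau\ge0$ and $\eps\in\R^n$, define
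\[
\Phi(\tau,\eps):=\frac1\lambda\,\E_G\log\sum_{x\in K'}\exp\big(\lambda[\tau G_x-f(x)-\ip{\eps}{x}]\big).
\]
Let $p_x$ be the summands normalized to have sum one, and let $V:=\sum_xp_xw(x)$. Gaussian integration by parts and direct differentiation give, respectively,
\begin{align*}
\partial_\tau\Phi&=\E_G\sum_xp_xG_x=\frac{\lambda\tau}2\,\E_G\sum_{x,x'}p_xp_{x'}\|Y(x)-Y(x')\|^2,\\
\dive_\eps V&=-\frac\lambda2\sum_{x,x'}p_xp_{x'}\ip{w(x)-w(x')}{x-x'} .
\end{align*}
By \eqref{eq:monot}, $\partial_\tau\Phi\le-\frac\tau2\E_G\dive_\eps V$. Multiply by $\chi$, integrate by parts in $\eps$ and use $\|V\|\le\Lambda$. Integrating in $\tau$ then gives
\begin{equation}\label{eq:Phi}
\int\chi(\eps)\,[\Phi(\tau,\eps)-\Phi(0,\eps)]\,d\eps\le\kappa\Lambda\tau^2/4 .
\end{equation}

As $\lambda\to\infty$, the bracket converges uniformly in $\eps$ to
\[
\E_G\max_{x\in K'}\{\tau G_x-r(x,\eps)\}+\min_{x\in K'}r(x,\eps).
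\]
We have $r\ge0$ and $\E_G\max\{G_x,G_{x'}\}=\|Y(x)-Y(x')\|/\sqrt{2\pi}$. Hence, for $\tau=\sqrt{2\pi}\,h$, the limit is at least
\[
\Psi^{K'}_h(\eps):=\max_{x,x'\in K'}\big\{h\|Y(x)-Y(x')\|-r(x,\eps)-r(x',\eps)\big\}.
\]
Let $K'$ increase to a dense subset of $K$. Monotone convergence in \eqref{eq:Phi} gives $\int\chi\Psi^K_h\le\pi\kappa\Lambda h^2/2$. Moreover $\Psi_h^K\ge0$, as one sees by taking $x=x'$ to be a minimizer. For the random vector in the statement, it follows that
\[
h\,\E\|Y(x)-Y(x')\|-\E[r(x,\eps)+r(x',\eps)]\le\E\,\Psi_h^K(\eps)\le\pi\kappa\Lambda h^2/2 .
\]
Dividing by $h$ and optimizing over $h>0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\bx$ be any policy. Let $\bx^{(t)}$ follow $\bx$ up to stage $t$ and use the optimal rules afterwards, so that $\bx^{(T)}=\bx$. Fix $t\ge1$, and write $z=x_{[t-1]}$ and $x_t'=\hat x_t(z,\eps_t;\omega_t)$. The policies $\bx^{(t)}$ and $\bx^{(t-1)}$ are the optimal continuations of $(z,x_t)$ and $(z,x_t')$. Hence
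\[
\E\big[\|\bx^{(t)}-\bx^{(t-1)}\|\bigm|\F_t\big]\le\|Y_t(z,x_t;\omega_t)-Y_t(z,x'_t;\omega_t)\|_{L^2}.
\]

Now condition on $\F_t^-:=\F_{t-1}\vee\sigma(\zeta_{t-1},\theta_t)$. This fixes $z$ and $\omega_t$, and $\eps_t$ has conditional density $\rho_t(\cdot\mid\theta_{[t]})\le\chi_t$. Apply Lemma~\ref{lem:dev} to the conditional law of $(\eps_t,x_t,x_t')$, with
\[
K=\X_t(z;\omega_t),\qquad f=f_t(z,\cdot\,;\omega_t),\qquad Y=Y_t(z,\cdot\,;\omega_t),\qquad W=W_t(z,\cdot\,;\omega_t).
\]
Here $W_t$ is extended by \eqref{eq:ext}, and the hypothesis on $Y$ is Proposition~\ref{prop:W}. The two regrets are $r_t$ and $0$. Taking expectations and using Jensen's inequality, we obtain
\begin{equation}\label{eq:hybrid}
\E\|\bx^{(t)}-\bx^{(t-1)}\|\le\big(2\pi\kappa\Lambda_t\,\E[r_t]\big)^{1/2},\qquad t=1,\dots,T .
\end{equation}

If $x_0=x_0^*$, then $\bx^{(0)}=\bx^*$. Summing \eqref{eq:hybrid} and applying the Cauchy--Schwarz inequality and \eqref{eq:gap} gives
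\[
\big(\E\|\bx-\bx^*\|\big)^2\le2\pi\kappa\Big(\sum_{t=1}^T\Lambda_t\Big)\Gamma(\bx),
\]
which is \eqref{eq:main}.
\end{proof}

\subsection{A free initial decision}\label{sec:initial}

For a particular initial price, the objective may be constant in $x_0$. The next theorem shows that all failures of quadratic growth are confined to a null set of initial prices.

\begin{theorem}[Quadratic growth for almost every initial price]\label{thm:initial}
Let Assumptions \ref{as:lip}--\ref{as:convex} hold. For Lebesgue-almost every $\eps_0\in\R^{n_0}$, there is $\beta(\eps_0)>0$ such that every policy satisfies
$\Gamma(\bx)\ge\beta(\eps_0)(\E\|\bx-\bx^*\|)^2$.
\end{theorem}

Quadratic growth in $x_0$ alone, for almost every linear term, is a known consequence of Alexandrov's theorem; cf.~\cite{BDL}. It does not suffice here, because the continuation is only H\"older in $x_0$. We use instead a discrete version of the Alexandrov--Bakelman--Pucci contact set argument \cite{CC}.

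\begin{proof}
Write $f=f_0$ and $W=W_0$, extended by \eqref{eq:ext}, and choose $w(x)\in\partial W(x)$. These objects do not depend on $\eps_0$. For a compact set $K\subset\X_0$ and $\tau>0$, let $A_\tau(K)$ be the closed set of prices $\eps$ for which some $\bar x\in K$ satisfies
\begin{equation}\label{eq:contact}
f(x)-f(\bar x)+\ip{\eps}{x-\bar x}\ge\tau J_W(x,\bar x)\qquad\text{for all }x\in K .
\end{equation}

Suppose first that $K$ is finite. Let $N_{\bar x}$ be the set of $\eps'$ for which $\bar x$ minimizes $f-\tau W+\ip{\eps'}{\cdot}$ over $K$. These polyhedra cover $\R^{n_0}$. If $\eps'\in N_{\bar x}$ and $\eps=\eps'-\tau w(\bar x)$, then the left-hand side of \eqref{eq:contact} is at least
\[
\tau\big(W(x)-W(\bar x)-\ip{w(\bar x)}{x-\bar x}\big)\ge\tau J_W(x,\bar x)\ge0 .
\]
Thus the translate $N_{\bar x}-\tau w(\bar x)$ lies in $A_\tau(K)$, and $\bar x$ minimizes $f+\ip{\eps}{\cdot}$ at each of its points. Two different translates therefore meet only within a hyperplane. Each translation has length at most $\tau\Lambda_0$. Writing $\mathbb B_\ell$ for the centered ball of radius $\ell>\tau\Lambda_0$, we conclude that
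\begin{equation}\label{eq:vol}
\operatorname{vol}\big(A_\tau(K)\cap\mathbb B_\ell\big)\ge\operatorname{vol}\big(\mathbb B_{\ell-\tau\Lambda_0}\big).
\end{equation}

Now let finite sets $K_j$ increase to a dense subset of $\X_0$. By compactness and continuity, a price that belongs to infinitely many $A_\tau(K_j)$ belongs to $A_\tau(\X_0)$. The reverse Fatou lemma extends \eqref{eq:vol} to $K=\X_0$. Letting $\tau\downarrow0$ shows that almost every $\eps_0$ belongs to $A_\tau(\X_0)$ for some $\tau>0$.

Fix such a pair $(\eps_0,\tau)$. Since $J_W(x,\bar x)\ge\|x-\bar x\|^2$ by \eqref{eq:W}, the point $\bar x$ in \eqref{eq:contact} is the unique minimizer $x_0^*$. For every policy, \eqref{eq:W} and \eqref{eq:contact} give $\E\|\bx^{(0)}-\bx^*\|\le(\E[r_0]/\tau)^{1/2}$. Add this to the inequalities \eqref{eq:hybrid} and apply the Cauchy--Schwarz inequality. The assertion follows with $1/\beta(\eps_0)=1/\tau+1/\beta$.
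\end{proof}

\section{Growth without joint convexity}

The stability theorems \cite[Theorems 4.1 and 5.3]{YCX} do not require convex costs. We now determine the order of growth in that generality.

\begin{theorem}[Growth of order $2^T$]\label{thm:lip}
Let Assumptions \ref{as:lip} and \ref{as:shock} hold. There is $\beta>0$ such that every policy with $x_0=x_0^*$ satisfies
$\Gamma(\bx)\ge\beta(\E\|\bx-\bx^*\|)^{2^T}$.
\end{theorem}

\begin{proof}
Put $e_t:=\E\|x_{[t]}-x^*_{[t]}\|$, so that $e_0=0$. Fix $t\ge1$, and write $z=x_{[t-1]}$, $z^*=x^*_{[t-1]}$ and $x_t'=\hat x_t(z,\eps_t;\omega_t)$. Let $W$ be a convex $4R$-Lipschitz function on $\R^{n_t}$ that equals $2\|\cdot\|^2$ on the centered ball of radius $R$.

Lemma~\ref{lem:dev} needs no convexity of $K$ or $f$. Applying it conditionally on $\F_t^-$, with $Y(x)=x$, gives
\[
\E\|x_t-x_t'\|\le\big(8\pi\kappa R\,\Gamma(\bx)\big)^{1/2}.
\]
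Next let $u=v_t(z,\cdot\,;\omega_t)$ and $u^*=v_t(z^*,\cdot\,;\omega_t)$. By \eqref{eq:grad}, Lemma~\ref{lem:mono}(ii) and \eqref{eq:L},
\begin{align*}
\E\big[\|x_t'-x_t^*\|^2\bigm|\F_t^-\big]&\le\int\chi_t\|\nabla u-\nabla u^*\|^2\\
&=\En(u)+\En(u^*)-2\En\big(\tfrac{u+u^*}2\big)\le4\kappa RL\|z-z^*\| .
\end{align*}
Together these estimates yield
\[
e_t\le e_{t-1}+\big(8\pi\kappa R\,\Gamma(\bx)\big)^{1/2}+(4\kappa RL\,e_{t-1})^{1/2}.
\]
Since $\Gamma$ is bounded over all policies, induction gives $e_t\le M_t\Gamma(\bx)^{2^{-t}}$, with $M_t$ independent of $\bx$.
\end{proof}

None of the square roots in this argument can be removed.

\begin{theorem}[Optimality of the order $2^T$]\label{thm:lower}
Let $T\ge1$, and let $P_0,\dots,P_T$ be arbitrary compactly supported laws on $\R$. There is a scalar instance of \eqref{eq:model}, with
\[
\X_0=\{0\},\qquad\X_t=[-2,2]\ \ (t\ge1),\qquad s_{t+1}=x_t+\zeta_t,
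\]
that satisfies Assumptions \ref{as:lip} and \ref{as:shock} and has the following properties.
\begin{itemize}
\item[(i)] Every Bellman subproblem \eqref{eq:v} is convex in $x_t$.
\item[(ii)] Condition \eqref{eq:growth} fails for every $\nu<2^T$ and every $\beta>0$.
\item[(iii)] There are $\delta_j\downarrow0$ such that, if $\zeta_0$ is replaced by $\zeta_0+\delta_j$, the new optimal policies $\tilde\bx^j$ satisfy $\delta_j^{-\alpha}\,\E\|\tilde\bx^j-\bx^*\|\to\infty$ for every $\alpha>2^{-T}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\eps_1,\dots,\eps_T$ be independent and uniform on $[-1,1]$. Independently of them, let $\theta_1=b$ take the value $2^{-j}$ with probability $q_j=1/(j(j+1))$, for $j\ge1$. Take $\Theta_1=\{0\}\cup\{2^{-j}:j\ge1\}$, and let the other $\theta_t$ vanish. For $b>0$, define
\[
h_t:=b^{\,2^{T-t}},\qquad \mathcal G_t(s):=s/h_t+h_t\mathbb Z,\qquad t=1,\dots,T.
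\]
Note that $h_t=h_{t+1}^2$. Set $C_0=0$. For $t\ge1$, let $C_t(s,\cdot,b)$ be the piecewise linear interpolant of $x^2/2$ at the points of $\mathcal G_t(s)$. Explicitly,
\[
C_t(s,x,b)=\frac{x^2}2+\frac{h_t^2}2\,\psi\Big(\frac x{h_t}-\frac s{h_t^2}\Big),
\]
where $\psi$ is $1$-periodic and $\psi(u)=u(1-u)$ on $[0,1]$. For $b=0$, put $C_t=x^2/2$.

The function $\psi$ is $1$-Lipschitz with values in $[0,1/4]$. Hence $C_t$ is $\frac12$-Lipschitz in $s$ and $3$-Lipschitz in $x\in[-2,2]$. It is also Lipschitz in $b$, because $0\le C_t-x^2/2\le b^2/8$ and distinct $b,b'\in\Theta_1$ satisfy $|b-b'|\ge\max\{b,b'\}/2$. Both assumptions therefore hold.

\underline{Part (i)}. For $b>0$, the function $C_t(s,x,b)+\eps x$ is convex and piecewise linear in $x$. On the grid it equals $(x+\eps)^2/2-\eps^2/2$. For $|\eps|\le1$, it is thus minimized at a grid point nearest to $-\eps$. This point lies in $[-2,2]$ and is unique for almost every $\eps$. The minimum is
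\[
\tfrac12d(-\eps,\mathcal G_t(s))^2-\tfrac12\eps^2 .
\]
Since $2/h_t$ is an integer, its mean over $\eps$ is $h_t^2/24-1/6$, whatever the value of $s$. For $b=0$, the cost does not involve $s$ at all. By backward induction, the expected future cost is independent of the current decision. This proves (i), and the optimal rule is rounding $-\eps_t$ to $\mathcal G_t(s_t)$.

\underline{Part (ii)}. If $s_t$ changes by $\pm h_t^2/2$, the grid moves by half a mesh. The rounded decision then changes by $\pm h_t/2$ almost surely, so $s_{t+1}$ changes by $\pm h_{t+1}^2/2$. By induction, a change of $h_1^2/2$ in $s_1$ changes $x_T$ by $\pm h_T/2=\pm b/2$.

Define a policy $\bx^j$ as follows. On the event $\{b=2^{-j}\}$, it rounds $-\eps_1$ to $\mathcal G_1(s_1+h_1^2/2)$ at stage $1$. In all other cases, and at all later stages, it uses the optimal rule. On this event $|x_1+\eps_1|\le h_1/2$, so
\[
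C_1(s_1,x_1,b)+\eps_1x_1\le\tfrac12(x_1+\eps_1)^2-\tfrac12\eps_1^2+\tfrac18h_1^2\le-\tfrac12\eps_1^2+\tfrac14h_1^2 .
\]
The minimum is at least $-\eps_1^2/2$, and $h_1^2=b^{2^T}$. By \eqref{eq:gap},
\[
\Gamma(\bx^j)\le\tfrac14q_j2^{-j2^T},\qquad\text{whereas}\qquad\E\|\bx^j-\bx^*\|\ge\tfrac12q_j2^{-j}.
\]
The optimal policy is almost surely unique, and $q_j$ decays only polynomially. Hence $\Gamma(\bx^j)/(\E\|\bx^j-\bx^*\|)^\nu\to0$ for every $\nu<2^T$.

\underline{Part (iii)}. Take $\delta_j=2^{-j2^T}/2$, and choose $Z_0$ to contain all translated supports. The rounding rule remains optimal. On $\{b=2^{-j}\}$, the state $s_1$ changes by $h_1^2/2$. The argument above gives $\E\|\tilde\bx^j-\bx^*\|\ge q_j2^{-j}/2$, which implies the assertion.
\end{proof}

Thus neither convexity of each subproblem nor a smooth density of the endogenous noise can replace Assumption~\ref{as:convex}. What prevents the loss in the exponent is convexity across stages, which entered Proposition~\ref{prop:W} through the inequality $u_{\bar z}\le\bar u$.

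\section{Quantitative stability of the optimal policy}

\subsection{Joint perturbation of both uncertainties}

Let $\tilde Q$ and $\tilde P=\tilde P_0\otimes\dots\otimes\tilde P_T$ be arbitrary laws on the same compact sets as $Q$ and $P$, and let $\tilde\vt$ be the corresponding optimal value. Assumption~\ref{as:shock} is not imposed on $\tilde Q$. Place $(\xi,\zeta)$ and $(\tilde\xi,\tilde\zeta)$ on one space, with a filtration admissible for both, and put
\[
\delta:=\E\Big[\|\xi-\tilde\xi\|+\sum_{t=0}^T\|\zeta_t-\tilde\zeta_t\|\Big].
\]
For instance, one may combine a bicausal coupling \cite{BBLZ} of $Q$ and $\tilde Q$ with independent optimal couplings of $P_t$ and $\tilde P_t$. Then $\delta$ can be made arbitrarily close to
\[
\Delta_1(Q,\tilde Q)+\sum_{t=0}^Td_K(P_t,\tilde P_t).
\]
Here $\Delta_1$, as in \cite{YCX}, is the infimum of $\E\|\xi-\tilde\xi\|$ over bicausal couplings.

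\begin{theorem}[Stability without a growth hypothesis]\label{thm:stab}
Let Assumptions \ref{as:lip} and \ref{as:shock} hold. Consider either of the following cases.
\begin{itemize}
\item[(a)] Assumption~\ref{as:convex} holds, and either $\X_0$ is a singleton or $\eps_0$ lies outside the null set of Theorem~\ref{thm:initial}. Put $\nu=2$.
\item[(b)] $\X_0$ is a singleton. Put $\nu=2^T$.
\end{itemize}
Let $\beta$ be the corresponding growth constant. There is a constant $M$, independent of all the laws and of the coupling, with the following property. Every policy $\tilde\bx$ of the perturbed problem that is adapted to the common filtration and has expected cost at most $\tilde\vt+\eta$ satisfies
\begin{equation}\label{eq:stab}
\E\|\tilde\bx-\bx^*\|\le M\delta+\Big(\frac{2M\delta+\eta}{\beta}\Big)^{1/\nu}.
\end{equation}
\end{theorem}

\begin{proof}
We use the successive projections of \cite{YCX}. Put $x_0=\tilde x_0$, and let $x_t$ be a Borel selection of a point of $\X_t(x_{[t-1]};\omega_t)$ nearest to $\tilde x_t$. Then $\bx$ is a policy of the original problem. By Assumption~\ref{as:lip}, there is a constant $M'$ such that
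\[
\|x_t-\tilde x_t\|\le M'\big(\|x_{[t-1]}-\tilde x_{[t-1]}\|+\|\omega_t-\tilde\omega_t\|\big).
\]
Iterate this inequality, and note that the total cost is Lipschitz on the compact sets involved. For a suitable $M$, we obtain $\E\|\bx-\tilde\bx\|\le M\delta$, and the two expected costs differ by at most $M\delta$.

The same construction in the opposite direction, applied to $\bx^*$, gives $\tilde\vt\le\vt+M\delta$. Therefore $\Gamma(\bx)\le2M\delta+\eta$. Now apply Theorem~\ref{thm:convex}, \ref{thm:initial} or~\ref{thm:lip}, followed by the triangle inequality.
\end{proof}

The original optimal policy is unique. For $\eta=0$, \eqref{eq:stab} therefore bounds the Hausdorff distance in $L^1$ between the two sets of optimal policies. In \cite[Theorems 5.3 and 5.5]{YCX}, a growth condition is assumed for both the original and the perturbed law. Here it is proved for the former and is not needed for the latter. The exponent in case (b) is optimal by Theorem~\ref{thm:lower}(iii), and the next example shows the same for case (a).

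\subsection{Illustrative examples}

\begin{example}[Sharpness in the convex case]\label{ex:sharp}
Let $a\ge1$, and let the shocks be independent and uniform on $[-\sigma,\sigma]$. Take
\[
\X_0=\{0\},\qquad\X_1=[-a^{1-T},a^{1-T}],\qquad\X_t=[-1,1]\ \ (t\ge2),\qquad s_{t+1}=x_t .
\]
Let $C_0=C_1=0$ and $C_t=2\sigma|x_t-as_t|$ for $t\ge2$. All three assumptions hold, with $m=2$, $\kappa=1/\sigma$, $L=2a\sigma$ and $R=\sqrt T$.

Since $\E[\eps_tx_{t-1}]=0$, the expected cost of any policy is at least
\[
\E[\eps_1x_1]+\sigma\sum_{t=2}^T\E|x_t-ax_{t-1}| .
\]
Hence the optimal policy is $x_t^*=-a^{t-T}\operatorname{sign}\eps_1$ for $t\ge1$. For $0<q<1$, let $\bx$ equal $-\bx^*$ on $\{|\eps_1|<q\sigma\}$ and $\bx^*$ elsewhere. Then
\[
\Gamma(\bx)=\sigma a^{1-T}q^2,\qquad\E\|\bx-\bx^*\|\ge2q,\qquad\E\|\bx-\bx^*\|^2\ge4q .
\]

First, no order $\nu<2$ is possible. Second, $(\E\|\bx-\bx^*\|)^2$ cannot be replaced by $\E\|\bx-\bx^*\|^2$ in Theorem~\ref{thm:convex}, so the position of the expectation in \eqref{eq:growth} matters. Third, every valid constant satisfies
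\[
1/\beta\ge4\kappa a^{T-1}=4\kappa(\kappa L/2)^{T-1}.
\]
The base in \eqref{eq:main} is $m+\kappa L=2+2a\le4a$, so it is optimal up to a factor $4$. This geometric dependence occurs although $L$ does not grow with $T$.

Finally, perturb only the first shock, replacing $\eps_1$ by $|\eps_1|$ on $\{|\eps_1|<q\sigma\}$. Then $\delta=\sigma q^2/2$. The last optimal decision changes sign with probability $q/2$, so the policies are at distance at least $q=\sqrt{2\delta/\sigma}$. The exponent $1/2$ in Theorem~\ref{thm:stab}(a) is therefore optimal.
\end{example}

\begin{example}[Fully persistent shocks]
Bounded conditional densities alone do not suffice. Let $T=2$, $\X_0=\{0\}$, $\X_1=\X_2=[0,1]$ and $s_2=x_1$. Take $C_0=0$, $C_2=3|s_2+x_2-1|$ and $C_1=e^{-2/x_1}$, with $C_1=0$ at $x_1=0$. These costs are convex and Lipschitz on the feasible sets. Let $\eps_1$ and $\eps_2-\eps_1$ be independent and uniform on $[-1,1]$.

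Since $|\eps_2|\le2$, the unique optimal last decision is $x_2=1-x_1$. With this choice the expected cost is $\E[e^{-2/x_1}]$, because $\E[(\eps_2-\eps_1)x_1]=0$. The unique optimum has $x_1=0$. The constant decision $x_1=h$ is at distance at least $h$ from it and has gap $e^{-2/h}$. Thus \eqref{eq:growth} fails for every finite $\nu$. The only violated requirement is that the conditional law of $\eps_2$ must not depend on $\eps_1$.
\end{example}

\section{Concluding Remarks}

With transient price shocks, the growth condition of the integrated MSP-MDP model is a consequence of the standing assumptions. Its optimal order is $2$ for jointly convex problems and $2^T$ for Lipschitz problems. Such shocks can also be added to a given problem on purpose. This changes the optimal value by at most $R\sum_{t\ge1}\E\|\eps_t\|$ and, unlike a quadratic penalty, keeps linear stage costs linear.

Several questions remain open. First, our examples cover transient and fully persistent shocks, but not the intermediate case of mean-reverting prices without a separate transient component. Second, we have not allowed the shock to enter the constraints, as it would in a budget evaluated at the realized price. Third, Example~\ref{ex:sharp} uses an expanding optimal feedback. It would be useful to identify conditions on the data under which $1/\beta$ grows only polynomially in $T$.

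\end{document}
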